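\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\reach}{\mathrm{reach}}

\begin{document}
\title{Time-bounded Verification of Continuous-time Markov Chains with One Unbounded Parameter Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Undecidability for Parametric Continuous-time Markov Chains}
\institute{}
\maketitle

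\begin{abstract}
Continuous-time linear logic (CLL) describes how the distribution of a continuous-time Markov chain (CTMC) moves during a bounded period. Guan and Yu gave a model-checking algorithm for it under Schanuel's conjecture. We prove, without any conjecture, that one unbounded rate parameter makes the problem undecidable. There are fixed rational rate matrices $Q_0,Q_1$ such that no algorithm decides, given a rational initial distribution, whether for some $x\geq0$ the chain $Q_0+xQ_1$ gives a designated state probability more than $1/2$ at time $1$. For time-bounded reachability of an absorbing state, we prove undecidability with two parameters, one of them unbounded, and show that a single parameter can be effectively confined to a bounded range. The undecidability results come from one construction, which shows that the Continuous Skolem Problem in two unbounded time variables is undecidable for a fixed pair of commuting rational matrices. It also yields a fixed CTMC without parameters for which one cannot decide, from the initial distribution, whether an event is negatively correlated with itself at some two instants. The Continuous Skolem Problem in one variable is left open.
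\end{abstract}

\section{Introduction}
\emph{Continuous-time Markov chains (CTMCs)} are a basic model in performance evaluation, reliability engineering and systems biology. Their transient probabilities are usually transcendental, and yet many time-bounded questions about them can be answered exactly. Aziz et al.~\cite{aziz} decided \emph{continuous stochastic logic (CSL)} by means of the Lindemann--Weierstrass theorem. Guan and Yu~\cite{guanyu} viewed a CTMC as a transformer of distributions, introduced \emph{continuous-time linear logic (CLL)} for the resulting trajectory, and reduced model checking to isolating the real roots of \emph{polynomial-exponential functions (PEFs)} in one variable. Their algorithm is subject to Schanuel's conjecture, as is the algorithm of Majumdar et al.~\cite{majumdar} for continuous-time Markov decision processes.

All these algorithms need the value of every rate. Often a designer knows the structure of a system but not the speed of one of its parts. The model is then a family $Q_0+xQ_1$ of rate matrices, and a typical requirement reads ``whatever the speed $x$, the probability of \emph{state $s_0$} is at most $1/2$ throughout the first time unit''. In CLL this asks that every member of the family satisfy
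\[
\varphi=\Box^{[0,1]}\pair{s_0}{[0,1/2]}.
\]
For discrete-time chains, parametric reachability is decidable with any number of parameters, since it can be written in the existential theory of the reals~\cite{junges}. For CTMCs, the available methods approximate or sample~\cite{han,ceska,badings}. One may hope that transcendental number theory is again the only obstacle to an exact method, at least for one parameter.

We show that no exact method exists, whether or not Schanuel's conjecture is true. The requirement above is undecidable for one fixed family, with the initial distribution as the only input. The same holds when $[0,1]$ is replaced by the single instant $1$. In that case $x$ is the only real unknown, and each rational value of $x$ can be checked unconditionally by~\cite{aziz}. Here $x$ ranges over the whole half-line and occurs in many transitions, and the comparison with $1/2$ is exact.

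Our starting point is the \emph{time reset} of CLL. A formula with two phases speaks of an instant $t_1$ and of a delay $t_2$ measured from it, but each atomic proposition sees only one instant. We ask what happens when a single quantity depends on both. Such a quantity is a PEF in two variables,
\[
f(t_1,t_2)=v^{\top}e^{t_1A+t_2B}w,\qquad AB=BA.
\]
Whether a PEF in one variable has a nonnegative root is the \emph{Continuous Skolem Problem}~\cite{bell,chonev}, whose decidability is open. We prove that the problem in two variables is undecidable over the rational numbers.

The reduction is from Hilbert's tenth problem. The classical reductions of this kind either spend a real variable on each integer unknown, or merge the variables through nested terms such as $\sin(t\sin t^n)$~\cite{richardson,wang,laczkovich}. Neither is available here, and the constant $\pi$ is not available either. We proceed in three steps.
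\begin{enumerate}
\item An instant at which suitable algebraic frequencies are nearly in phase determines an integer of a number field. Two instants determine two such integers, a unit $u$ and an element $\xi$. Each of them is severely constrained, but the quotient $\xi/u^2$ is arbitrary. Its coordinates supply as many integer unknowns as we need.
\item We use the spare coordinates of this quotient to force $t_2=t_1^2$.
\item The eigenvalues of a matrix $M_0+xM_1$ can grow like $\sqrt{x}$ and like $x$. Hence the whole parabola $t_2=t_1^2$ can be traversed at time $1$ by varying $x$.
\end{enumerate}

This leads to the following contributions, all of them unconditional.
\begin{itemize}
\item \emph{Showing} that the existence of a root of a PEF in two unbounded variables is undecidable, for two fixed commuting rational matrices (Theorem~\ref{thm:skolem});
\item \emph{Proving} that time-bounded CLL model checking, transient analysis and the analysis of expected occupation times are undecidable for CTMCs with one unbounded parameter (Theorem~\ref{thm:main});
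\item \emph{Establishing} that time-bounded reachability is undecidable with one unbounded and one bounded parameter and quadratic rates, whereas a single parameter admits a computable cutoff (Theorems~\ref{thm:reach} and~\ref{thm:cutoff});
\item \emph{Deducing} that, over unbounded time, the sign of the autocorrelation of a CTMC without parameters is undecidable, and so is safety under an arbitrarily small perturbation of the rates (Theorems~\ref{thm:corr} and~\ref{thm:small}).
\end{itemize}

\textbf{Organization of this paper.} Section~\ref{sec:pre} collects the classical results that we use, and Section~\ref{sec:model} defines parametric CTMCs. The central construction is given in Section~\ref{sec:pef}. We apply it to CLL in Section~\ref{sec:cll}, to reachability in Section~\ref{sec:reach}, and to unbounded time in Section~\ref{sec:unbounded}. Section~\ref{sec:related} discusses earlier work, and the last section lists open questions. The lemmas are proved in Appendix~\ref{app}.

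\section{Preliminaries}\label{sec:pre}
We write $\R^+$ for $[0,\infty)$. Vectors are columns unless stated otherwise, $\one$ is the all-ones vector, $\be$ is the first standard basis vector, and $|v|_\infty$ is the maximum norm. For positive quantities, $f\asymp g$ means $f=O(g)$ and $g=O(f)$.

A problem is \emph{$\Sigma_1$-complete} if it is recursively enumerable and the halting problem is many-one reducible to it. Every problem that we call $\Sigma_1$-complete asks whether a strict inequality between computable continuous functions has a solution in a product of closed intervals with rational or infinite endpoints. Such an inequality has a solution if and only if it has a rational one, and a rational solution can be certified numerically. So these problems are recursively enumerable, and only their hardness needs proof.

We fix a $\Sigma_1$-complete set $\HH\subseteq\N$.

\begin{theorem}[Davis--Putnam--Robinson--Matiyasevich~\cite{matiyasevich}]\label{thm:dprm}
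There are $r\geq1$ and a polynomial $P$ with integer coefficients such that, for every $a\in\N$,
\[
a\in\HH\iff P(a,b_1^2,\ldots,b_r^2)=0\ \text{ for some }b_1,\ldots,b_r\in\Z .
\]
\end{theorem}
This form follows from the usual one by writing each unknown in $\N$ as a sum of four squares. We fix $r$ and $P$, and let $k\geq1$ be the total degree of $P$.

\begin{theorem}[Dirichlet's unit theorem~{\cite[Ch.~I, \S7 and \S12]{neukirch}}]\label{thm:unit}
Let $R$ be an order in a totally real number field of degree $d$. The vectors $(\log|\gamma(u)|)_\gamma$, where $u$ is a unit of $R$ and $\gamma$ runs over the real embeddings, form a lattice of rank $d-1$ in the hyperplane of $\R^d$ with coordinate sum $0$.
\end{theorem}

\begin{theorem}[Schmidt~\cite{schmidt}]\label{thm:schmidt}
Let $\omega_0,\ldots,\omega_n$ be real algebraic numbers that are linearly independent over $\Q$, and let $\delta>0$. There is $c>0$ such that $|\sum_jv_j\omega_j|\geq c\,|v|_\infty^{-n-\delta}$ for all nonzero $v\in\Z^{n+1}$.
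\end{theorem}

\begin{theorem}[Minkowski's second theorem~\cite{cassels}]\label{thm:mink}
If the unit ball of a norm on $\R^{n+1}$ has volume $V$, then there are $n+1$ linearly independent integer vectors whose norms have product at most $2^{n+1}/V$.
\end{theorem}

Two more facts are needed only for Theorem~\ref{thm:cutoff}. The Lindemann--Weierstrass theorem says that the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers~\cite{baker}. The inequality of Dmitriev and Dynkin (see~\cite{kellogg}) says that each eigenvalue $\zeta$ of a stochastic matrix of order at most $n$, where $n\geq3$, satisfies $\operatorname{Re}\zeta+|\operatorname{Im}\zeta|\tan(\pi/n)\leq1$.

\section{Parametric CTMCs as Distribution Transformers}\label{sec:model}
A \emph{rate matrix} on a finite set $S$ of states is a real matrix $Q$ with nonnegative off-diagonal entries and zero column sums. The entry $Q_{ij}$ is the rate from state $j$ to state $i$.

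\begin{definition}
A \emph{parametric CTMC} is a pair $(S,Q)$, where the entries of $Q$ are polynomials with rational coefficients in finitely many parameters, and $Q$ is a rate matrix on $S$ for all nonnegative values of the parameters.
\end{definition}

Initial distributions $\mu$ are always rational. For a parameter value $x$, the distribution at time $t$ and the \emph{execution path} are
\[
\mu^x_t=e^{tQ(x)}\mu,\qquad \sigma^x_\mu\colon t\mapsto\mu^x_t .
\]

We need only a small fragment of CLL~\cite{guanyu}. An atomic proposition $\pair{s}{\mathcal I}$ consists of a state and an interval $\mathcal I\subseteq[0,1]$ with rational endpoints. For a bounded time interval $\TT$ with rational endpoints, possibly a single point,
\begin{align*}
\sigma^x_\mu\models\Diamond^{\TT}\pair{s}{\mathcal I}&\iff\mu^x_t(s)\in\mathcal I\text{ for some }t\in\TT,\\
\sigma^x_\mu\models\Box^{\TT}\pair{s}{\mathcal I}&\iff\mu^x_t(s)\in\mathcal I\text{ for all }t\in\TT.
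\end{align*}

\begin{example}
Let three states form a cycle in which each transition has rate $x$, and start in $s_0$. Then
\[
\mu^x_1(s_0)=\tfrac13+\tfrac23e^{-3x/2}\cos(\sqrt3\,x/2).
\]
The values of $x$ satisfying $\Diamond^{[1,1]}\pair{s_0}{(1/3,1]}$ form infinitely many disjoint intervals. Thus a time bound does not prevent oscillation in the parameter.
\end{example}

\section{Polynomial-exponential Functions in Two Variables}\label{sec:pef}
The aim of this section is the following theorem.

\begin{theorem}\label{thm:skolem}
There are $n$ and commuting matrices $A,B\in\Q^{n\times n}$ such that, given $w\in\Q^n$, it is undecidable whether
\[
f(t_1,t_2)=\be^{\top}e^{t_1A+t_2B}w
\]
has a root in $(\R^+)^2$. Whether $f$ takes a negative value there is $\Sigma_1$-complete. Both statements also hold with $\R^2$ in place of $(\R^+)^2$.
\end{theorem}

We first encode integer tuples by pairs of instants, then read them back with PEFs, and finally pass to matrices.

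\subsection{Encoding Integers by Two Instants}
Fix a power of two $d=2^g\geq4r+9$. Let $\DD$ be the set of the $d$ positive divisors of the product of the first $g$ primes, and choose distinct $D_1,\ldots,D_r\in\DD\setminus\{1\}$. The numbers $\sqrt D$, for $D\in\DD$, form a basis of a totally real Galois number field $K$. Their integer span $R$ is an order in $K$. The Galois group $\Gamma$ acts by
\[
\gamma(\sqrt D)=\chi_D(\gamma)\sqrt D,
\]
where the maps $\chi_D\colon\Gamma\to\{\pm1\}$ are the $d$ distinct characters of $\Gamma$.

For a vector $\bp=(p_D)_{D\in\DD}$ of numbers or indeterminates, put
\[
[\bp]=\sum_Dp_D\sqrt D,\qquad\gamma\bp=(\chi_D(\gamma)p_D)_D .
\]
Define polynomials $Y_D\in\Z[\bp,\bq]$ by expanding the following element of $R[\bp,\bq]$:
\begin{equation}\label{eq:Y}
[\bq]\prod_{\gamma\in\Gamma\setminus\{1\}}[\gamma\bp]^2=\sum_{D\in\DD}Y_D(\bp,\bq)\sqrt D .
\end{equation}
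Each $Y_D$ is homogeneous of degree $2d-1$ and is unchanged by $\bp\mapsto-\bp$. If $\bp,\bq$ are integer vectors and $[\bp]$ is a unit, then $[\bp]$ has norm $\pm1$, and so~\eqref{eq:Y} equals $[\bq]/[\bp]^2$.

The next lemma is the heart of the paper. It says that the polynomials $Y_{D_i}$ take every tuple of integer values, even on integer points that lie very close to one fixed parabola.

\begin{lemma}\label{lem:encode}
Let $b_1,\ldots,b_r\in\Z$. For every sufficiently large $T$ there are $\bp,\bq\in\Z^{\DD}$ and a real number $z\asymp T^{d-1}$ such that
\begin{itemize}
\item $Y_1(\bp,\bq)=1$, and $Y_{D_i}(\bp,\bq)=b_i$ for $1\leq i\leq r$;
\item $z/\sqrt D=2\pi p_D+O(T^{-1/2})$ and $z^2/\sqrt D=2\pi q_D+O(T^{-1/2})$ for all $D\in\DD$.
\end{itemize}
The implied constants may depend on $b_1,\ldots,b_r$, but not on $T$.
\end{lemma}

\begin{example}
The encoding, without the parabola, can be seen in $\Z[\sqrt2]$. To store the pair $(3,1)$, take the unit $u=7+5\sqrt2$ and $\xi=(3+\sqrt2)u^2=437+309\sqrt2$. At the instants $t_1=\pi u$ and $t_2=\pi\xi$ we have
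\[
\frac1{2\pi}\Bigl(t_1,\frac{t_1}{\sqrt2}\Bigr)\approx(7.036,\,4.975),\qquad
\frac1{2\pi}\Bigl(t_2,\frac{t_2}{\sqrt2}\Bigr)\approx(436.996,\,309.003).
\]
Rounding recovers $u$ and $\xi$, and~\eqref{eq:Y} returns $(437+309\sqrt2)(7-5\sqrt2)^2=3+\sqrt2$.
\end{example}

\subsection{Reading the Integers Back}
We homogenize $P$ by setting
\[
G(a,\bp,\bq)=Y_1^{2k}\,P\bigl(a,\,Y_{D_1}^2/Y_1^2,\ldots,Y_{D_r}^2/Y_1^2\bigr).
\]
This is a polynomial with integer coefficients. It has degree at most $k$ in $a$ and is homogeneous of degree $\ell=2k(2d-1)$ in $(\bp,\bq)$.

Rounding is not a PEF, but near the multiples of $2\pi$ it can be imitated to any fixed order. Put $m=2\ell d$, let $\mathrm{As}$ be the Taylor polynomial of $\arcsin$ at $0$ of degree $2m-1$, and define
\[
\Pi(\theta)=\theta-\mathrm{As}(\sin\theta).
\]

\begin{lemma}\label{lem:round}
There is a constant $C_0$ such that $|\Pi(\theta)-2\pi j|\leq C_0(1-\cos\theta)^m$ whenever $\theta\in\R$, $j\in\Z$ and $|\theta-2\pi j|\leq\pi$.
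\end{lemma}

We apply $\Pi$ to all $2d$ phases, and we measure how far they are from $2\pi\Z$:
\begin{align*}
\Phi(t_1,t_2)&=\Bigl(\bigl(\Pi(t_1/\sqrt D)\bigr)_{D\in\DD},\ \bigl(\Pi(t_2/\sqrt D)\bigr)_{D\in\DD}\Bigr),\\
E(t_1,t_2)&=\sum_{D\in\DD}\bigl(2-\cos(t_1/\sqrt D)-\cos(t_2/\sqrt D)\bigr).
\end{align*}
The frequencies are irrational, but the final matrices must be rational. For this reason we work in the $\Q$-algebra $\EE$ of functions on $\R^2$ generated by
\begin{equation}\label{eq:gens}
t_j,\qquad\cos(t_j/\sqrt D),\qquad\sqrt D\sin(t_j/\sqrt D)\qquad(j=1,2;\ D\in\DD).
\end{equation}

\begin{lemma}\label{lem:rational}
The function $Y_1(\Phi)$ belongs to $\EE$, and $G(a,\Phi)$ is a polynomial in $a$ with coefficients in $\EE$. Both are even in $t_1$.
\end{lemma}

All our undecidability results are derived from the following proposition.

\begin{proposition}\label{prop:gap}
There are $F^{(0)},\ldots,F^{(2k)}\in\EE$, even in $t_1$, such that the functions $F_a=\sum_ja^jF^{(j)}$, for $a\in\N$, have these properties.
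\begin{enumerate}
\item[(1)] If $a\notin\HH$, then $F_a\geq1$ on $\R^2$.
\item[(2)] If $a\in\HH$, then $F_a(z,z^2)\leq-1$ for arbitrarily large real $z$.
\item[(3)] In both cases, $F_a(0,t_2)\geq1$ for all $t_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\kappa$ be the integer nearest to $(2\pi)^{2d-1}$. Given $(t_1,t_2)\in\R^2$, let $p_D$ and $q_D$ be integers nearest to $t_1/(2\pi\sqrt D)$ and $t_2/(2\pi\sqrt D)$. We compare two vectors in the Euclidean plane:
\begin{align*}
U&=\bigl(Y_1(\Phi)-\kappa,\ G(a,\Phi)\bigr),\\
U^*&=\bigl((2\pi)^{2d-1}Y_1(\bp,\bq)-\kappa,\ (2\pi)^{\ell}G(a,\bp,\bq)\bigr).
\end{align*}
By homogeneity, they are the values of the same polynomial map at the points $\Phi$ and $2\pi(\bp,\bq)$. This map has degree at most $\ell$, and its coefficients are $O((1+a)^k)$. Both points have coordinates $O((1+t_1^2+t_2^2)^{1/2})$, and by Lemma~\ref{lem:round} they differ by $O(E^m)$. By the mean value theorem there is a positive integer $C$, independent of $a,t_1,t_2$, such that
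\begin{equation}\label{eq:W}
|U-U^*|^2\leq W,\qquad\text{where }W=C(1+a)^{2k}(1+t_1^2+t_2^2)^{\ell}E^{2m}.
\end{equation}
Define
\[
F_a=|U|^2+W-2 .
\]
By Lemma~\ref{lem:rational}, $F_a$ has the required form.

(1) Let $a\notin\HH$. If $Y_1(\bp,\bq)\neq1$, then the first coordinate of $U^*$ has absolute value at least $(2\pi)^{2d-1}-1/2$. If $Y_1(\bp,\bq)=1$, then $G(a,\bp,\bq)=P(a,Y_{D_1}^2,\ldots,Y_{D_r}^2)$ is a nonzero integer by Theorem~\ref{thm:dprm}. In both cases $|U^*|\geq5$. Hence $25\leq2|U|^2+2W$ by~\eqref{eq:W}, and $F_a\geq1$.

(2) Let $P(a,b_1^2,\ldots,b_r^2)=0$. Apply Lemma~\ref{lem:encode} and take $(t_1,t_2)=(z,z^2)$. For large $T$, the vectors $\bp,\bq$ of that lemma are the vectors of nearest integers used above. Thus $Y_1(\bp,\bq)=1$ and $G(a,\bp,\bq)=0$, which gives $|U^*|\leq1/2$. Moreover $E=O(T^{-1})$, so
\[
W=O\bigl(T^{4\ell(d-1)}\,T^{-2m}\bigr)=O(T^{-4\ell}).
\]
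Therefore $F_a(z,z^2)\leq(1/2+\sqrt W)^2+W-2\leq-1$ for all large $T$, and $z$ tends to infinity with $T$.

(3) If $t_1=0$, then the first $d$ coordinates of $\Phi$ vanish. So $Y_1(\Phi)=0$ and $F_a\geq\kappa^2-2\geq1$. \qed
\end{proof}

\subsection{From Functions to Matrices}
We write $\partial_1,\partial_2$ for the partial derivatives. The second part of the next lemma is the step at which a parameter takes over the role of time.

\begin{lemma}\label{lem:matrix}
Every finite subset of $\EE$ lies in a finite-dimensional $\Q$-subspace $V\subseteq\EE$ that is closed under $\partial_1,\partial_2$ and has the following property. There are a linear isomorphism $f\mapsto w(f)$ from $V$ to some $\Q^n$ and matrices $A,B,M_0,M_1\in\Q^{n\times n}$ with $AB=BA$ such that
\begin{enumerate}
\item[(1)] $f(t_1,t_2)=\be^{\top}e^{t_1A+t_2B}w(f)$ for all $f\in V$ and $t_1,t_2\in\R$;
\item[(2)] $f(t\sqrt x,tx)=\be^{\top}e^{t(M_0+xM_1)}w(f)$ for all $t,x\in\R^+$, if $f\in V$ is even in $t_1$.
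\end{enumerate}
\end{lemma}

From now on, $V,n,A,B,M_0,M_1$ are the objects that this lemma gives for the set of all $F^{(j)}$ and $t_2F^{(j)}$. We put $w_a=w(F_a)$. The entries of $w_a$ are fixed rational polynomials in $a$, so $w_a$ is computable from $a$. In particular, it does not matter that the constant in Theorem~\ref{thm:schmidt} is not given effectively.

\begin{proof}[of Theorem~\ref{thm:skolem}]
For $w=w_a$ we have $f=F_a$. If $a\notin\HH$, then $f$ is positive on $\R^2$. If $a\in\HH$, then $f(0,0)>0>f(z,z^2)$ for some $z>0$, so $f$ has both a negative value and a root in $(\R^+)^2$. \qed
\end{proof}

\section{Parametric CLL Model Checking}\label{sec:cll}
We now turn to the question raised in the introduction.

\begin{problem}[Parametric CLL Model-checking Problem]\label{prob}
Given a parametric CTMC with one parameter, an initial distribution $\mu$ and a CLL path formula $\varphi$, decide whether $\sigma^x_\mu\models\varphi$ for some $x\in\R^+$.
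\end{problem}

Since CLL is closed under negation, the version with ``for all $x$'' is the complement of this problem. Our main theorem shows that both are undecidable, even when the chain and the formula are fixed.

\begin{theorem}\label{thm:main}
There are rational rate matrices $Q_0,Q_1$ with positive off-diagonal entries and a state $s_0$ with the following property. For $Q(x)=Q_0+xQ_1$, and for each of the three conditions below, it is $\Sigma_1$-complete to decide, given $\mu$, whether the condition holds for some $x\in\R^+$:
\begin{enumerate}
\item[(a)] $\sigma^x_\mu\models\Diamond^{[0,1]}\pair{s_0}{(1/2,1]}$;
\item[(b)] $\sigma^x_\mu\models\Diamond^{[1,1]}\pair{s_0}{(1/2,1]}$, that is, $\mu^x_1(s_0)>1/2$;
\item[(c)] $\int_0^1\mu^x_t(s_0)\,dt>1/2$.
\end{enumerate}
The answers do not change if $x$ is required to be rational.
\end{theorem}

The integral in (c) is the expected time spent in $s_0$ up to time $1$. To prove the theorem, we place a linear system in the deviation of a chain from its stationary distribution. This adapts a device from discrete time~\cite{akshay,vahanwala}.

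\begin{lemma}\label{lem:markov}
For all $L_0,L_1\in\Q^{N\times N}$ there are a positive integer $c$ and rational rate matrices $Q_0,Q_1$ on $\{s_0,\ldots,s_N\}$, with positive off-diagonal entries, such that the following holds for $Q(x)=Q_0+xQ_1$. From any $w\in\Q^N$ one can compute a rational $\eps>0$ and an initial distribution $\mu$ with
\[
\mu^x_t(s_0)=\tfrac12-\eps\,e^{-c(1+x)t}\,\be^{\top}e^{t(L_0+xL_1)}w\qquad\text{for all }t,x\in\R^+ .
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
Write $M=M_0+xM_1$, and define $L_0,L_1\in\Q^{3n\times3n}$ by
\[
L_0+xL_1=\begin{pmatrix}M&I&xI\\0&M&0\\0&0&M\end{pmatrix}.
\]
The off-diagonal part has square zero and commutes with the block diagonal part. Hence, for $v_0,v_1,v_2\in\Q^n$,
\begin{equation}\label{eq:block}
\be^{\top}e^{t(L_0+xL_1)}(v_0,v_1,v_2)=\be^{\top}e^{tM}(v_0+tv_1+txv_2).
\end{equation}
Let $c,Q_0,Q_1$ be given by Lemma~\ref{lem:markov}. They do not depend on $a$.

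For (a) and (b), apply the lemma to $w=(w_a,0,0)$. By~\eqref{eq:block} and Lemma~\ref{lem:matrix}(2),
\[
\mu^x_t(s_0)=\tfrac12-\eps\,e^{-c(1+x)t}F_a(t\sqrt x,tx).
\]
If $a\notin\HH$, this is less than $1/2$ for all $t$ and $x$, by Proposition~\ref{prop:gap}(1). If $a\in\HH$, it exceeds $1/2$ for $t=1$ and $x=z^2$, with $z$ as in Proposition~\ref{prop:gap}(2).

For (c), apply the lemma to $w=(w_a,\,(M_0-cI)w_a,\,(M_1-cI)w_a)$. By~\eqref{eq:block},
\[
\mu^x_t(s_0)=\tfrac12-\eps\,e^{-c(1+x)t}\,\be^{\top}e^{tM}\bigl(I+t(M-c(1+x)I)\bigr)w_a .
\]
By the product rule, this says that
\begin{equation}\label{eq:h}
\mu^x_t(s_0)=\tfrac12+h_x'(t),\qquad h_x(t)=-\eps\,t\,e^{-c(1+x)t}F_a(t\sqrt x,tx).
\end{equation}
So the integral in (c) equals $1/2+h_x(1)$. By Proposition~\ref{prop:gap}, $h_x(1)>0$ for some $x$ if and only if $a\in\HH$.

Finally, each condition defines an open subset of $\R^+$, which gives the statement on rational $x$. \qed
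\end{proof}

\begin{remark}
The threshold $1/2$ is the stationary probability of $s_0$, and the violations found above are exponentially small in $x$. The theorem therefore does not conflict with methods that work up to a tolerance. It does show that the size of a violating $x$, when one exists, has no bound computable from $\mu$. Indeed, on a compact set one can distinguish $\min F_a\geq1$ from $\min F_a<0$ numerically, so such a bound would decide $\HH$.
\end{remark}

\section{Time-bounded Reachability}\label{sec:reach}
The most common query in CTMC verification concerns the probability of reaching a target before a deadline~\cite{baier,han}. Let $\goal$ be an absorbing state, and write
\[
\reach(x)=\mu^x_1(\goal)
\]
for the probability of reaching it by time $1$. The probability of an absorbing state is monotone in time, so the proof of Theorem~\ref{thm:main} does not apply directly. A second parameter overcomes this.

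\begin{theorem}\label{thm:reach}
There is a parametric CTMC with two parameters $x,y$, rates of degree at most two and an absorbing state $\goal$, for which it is $\Sigma_1$-complete to decide, given the initial distribution, whether $\reach(x,y)>1/2$ for some $x\in\R^+$ and $y\in[0,1]$.
\end{theorem}

\begin{proof}
Take the chain $Q_0+xQ_1$ of Theorem~\ref{thm:main} and the distribution $\mu$ of~\eqref{eq:h}. Add a state $s_*$ and two absorbing states $\goal$ and $\fail$. With $\Lambda=3c(1+x)$, add the following transitions:
\begin{itemize}
\item from $s_0$ to $\goal$, and from every other old state to $\fail$, each with rate $y$;
\item from $s_*$ to $\goal$ with rate $\Lambda$, and from $s_*$ to $\fail$ with rate $\Lambda y/2$.
\end{itemize}
Start with mass $\mu/2$ on the old states and mass $1/2$ on $s_*$. The set of old states is left at the constant rate $y$, so at time $t$ it carries the mass $e^{-yt}\mu^x_t/2$. Hence
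\[
2\,\reach(x,y)=\int_0^1ye^{-yt}\mu^x_t(s_0)\,dt+\frac{1-e^{-\Lambda(1+y/2)}}{1+y/2}.
\]
We insert~\eqref{eq:h} and integrate by parts, using $h_x(0)=0$. This gives
\begin{equation}\label{eq:reach}
2\,\reach(x,y)-1=\psi(y)+ye^{-y}h_x(1)+y^2\!\int_0^1\!e^{-yt}h_x(t)\,dt-\frac{e^{-\Lambda(1+y/2)}}{1+y/2},
\end{equation}
where $\psi(y)=\frac{1-e^{-y}}2-\frac y{2+y}$.

We claim that $-y^2/4\leq\psi(y)\leq0$ for $y\geq0$. The lower bound follows from $1-e^{-y}\geq y-y^2/2$. The upper bound is equivalent to $(2+y)e^{-y}-2+y\geq0$. This last function vanishes at $0$ and has derivative $1-(1+y)e^{-y}\geq0$.

If $a\notin\HH$, then $h_x\leq0$. No term on the right of~\eqref{eq:reach} is then positive, and $\reach(x,y)\leq1/2$ for all $x,y$.

If $a\in\HH$, then there are arbitrarily large $x$ for which the number $h=h_x(1)$ is at least $\eps e^{-c(1+x)}$. Since $\mu^x_t(s_0)$ is a probability, $|h_x'|\leq1/2$, and so $|h_x|\leq1/2$ on $[0,1]$. Choose $y=h/2$. Then $y\leq1/4$ and $e^{-y}\geq3/4$, so~\eqref{eq:reach} gives
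\[
2\,\reach(x,y)-1\geq\tfrac34yh-\tfrac34y^2-e^{-\Lambda}\geq\tfrac3{16}\eps^2e^{-2c(1+x)}-e^{-3c(1+x)} .
\]
This is positive when $x$ is large enough. \qed
\end{proof}

With one parameter, reachability behaves quite differently from the transient probability in Theorem~\ref{thm:main}(b). An unbounded range is then no harder than a bounded one.

\begin{theorem}\label{thm:cutoff}
Given a parametric CTMC with one parameter, an absorbing state $\goal$, an initial distribution and $\theta\in\Q$, one can compute $X\in\N$ such that the inequality $\reach(x)>\theta$ holds either for all $x\geq X$ or for no $x\geq X$.
\end{theorem}

\begin{proof}
We regard algebraic functions over $\Q(x)$ as Puiseux series in $1/x$ with algebraic coefficients. They form a computable algebraically closed field. For each of them, a domain of convergence and bounds on that domain can be computed from its minimal polynomial. The Jordan decomposition of $Q(x)$ over this field gives
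\[
\mu^x_t(\goal)=\sum_{j=0}^{J}r_j(x,t)\,e^{\lambda_j(x)t}\qquad(x\geq X_0).
\]
Here $\lambda_0=0,\lambda_1,\ldots,\lambda_J$ are distinct algebraic functions, and the $r_j$ are polynomials in $t$ whose coefficients are algebraic functions. The bound $X_0$ is computable, and we choose it so that $\lambda_j(x)\neq0$ for $j\geq1$ and $x\geq X_0$.

For fixed $x$ and large $\omega$, the matrix $I+Q(x)/\omega$ is stochastic. With $N=\max(3,|S|)$, the inequality of Dmitriev and Dynkin therefore yields
\begin{equation}\label{eq:sector}
\operatorname{Re}\lambda_j(x)\leq-|\lambda_j(x)|\sin(\pi/N).
\end{equation}
So the terms with $j\geq1$ tend to $0$ as $t\to\infty$. Thus $r_0(x,t)$ is a bounded polynomial in $t$, and hence equals $r_0(x)=\lim_{t\to\infty}\mu^x_t(\goal)$. As $\goal$ is absorbing, $\reach(x)\leq r_0(x)$. If $r_0$ is identically $\theta$, any integer $X\geq X_0$ will do. Assume from now on that it is not.

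Call $j$ \emph{slow} if $\lambda_j(x)$ has a finite limit $\alpha_j$ as $x\to\infty$. This limit is algebraic. For every other $j$, the modulus $|\lambda_j(x)|$ grows like a positive power of $x$. By~\eqref{eq:sector}, the corresponding term at $t=1$ is then $O(x^{-\nu})$ for each rational $\nu$, with a computable constant. Grouping the slow terms by their limits gives
\[
\Psi(x):=-\theta+\sum_{j\text{ slow}}r_j(x,1)e^{\lambda_j(x)}=\sum_\alpha e^\alpha\,\Psi_\alpha(x).
\]
Each $\Psi_\alpha$ is a convergent Puiseux series with computable algebraic coefficients, and
\[
\Psi_0=(r_0-\theta)+\sum_{j\geq1\text{ slow},\ \alpha_j=0}r_j(x,1)e^{\lambda_j}.
\]

We claim that $\Psi_0\neq0$. The exponents occurring in it, including $\lambda_0$, are distinct and tend to $0$, so their differences are not constant. Their exponentials are then linearly independent over the algebraic functions. To see this, divide a shortest relation by one of its terms and differentiate. By minimality, some $e^{\lambda_i-\lambda_j}$ with $i\neq j$ would be algebraic. But it has an essential singularity at a pole of the nonconstant algebraic function $\lambda_i-\lambda_j$. Since $r_0-\theta\neq0$, the claim follows.

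We can therefore find the largest power $x^{-\nu}$ that occurs in some $\Psi_\alpha$. Its coefficient $\beta$ in $\Psi$ is nonzero by the Lindemann--Weierstrass theorem. For suitable positive integers $i,q$, the function $x^{-i}\Psi$ is holomorphic in the variable $x^{-1/q}$, with a computable bound on a disc of computable radius about $0$. Cauchy's estimates bound the remaining terms of its series. Together with the bound on the terms that are not slow, this lets us compute $X$ such that
\[
|\reach(x)-\theta-\beta x^{-\nu}|<|\beta|x^{-\nu}\qquad(x\geq X).
\]
So the continuous function $\reach(x)-\theta$ has no root in $[X,\infty)$, and its sign there is constant. \qed
\end{proof}

\section{Unbounded Time}\label{sec:unbounded}
When time is unbounded, no parameter is needed, provided that one probability may refer to two instants. For a CTMC with a given initial distribution, let $X_t$ be the random state at time $t$.

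\begin{theorem}\label{thm:corr}
There are a rational rate matrix $Q$ with positive off-diagonal entries and a set $S_+$ of states for which it is $\Sigma_1$-complete to decide, given the initial distribution, whether
\[
\Pr[X_{t}\in S_+\text{ and }X_{t'}\in S_+]<\Pr[X_{t}\in S_+]\,\Pr[X_{t'}\in S_+]
\]
for some $t,t'\in\R^+$. The same holds with $1/4$ as the right-hand side.
\end{theorem}

\begin{proof}
The states are the triples $(i,\alpha,\beta)\in\{1,\ldots,n\}\times\{\pm1\}^2$, and $S_+$ is given by $\beta=1$. Define $4n\times n$ matrices $J_1,J_2$ and a vector $\bb$ by
\[
(J_1v)(i,\alpha,\beta)=\alpha v_i,\qquad(J_2v)(i,\alpha,\beta)=\alpha\beta v_i,\qquad\bb(i,\alpha,\beta)=\beta .
\]
The vectors $\one$ and $\bb$ and the ranges of $J_1$ and $J_2$ are mutually orthogonal. Also $J_1^{\top}J_1=J_2^{\top}J_2=4I$ and $\bb^{\top}\bb=4n$. Let $\rho=\one/(4n)$ and
\[
Q=\tfrac14\bigl(J_1AJ_1^{\top}+J_2BJ_2^{\top}+\bb\,\be^{\top}J_2^{\top}\bigr)-\tfrac1{4n}\bb\bb^{\top}+c(\rho\one^{\top}-I).
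\]
The columns sum to zero, and we fix a positive integer $c$ that makes all off-diagonal entries positive. Orthogonality gives
\begin{equation}\label{eq:Qrel}
\begin{aligned}
Q\rho&=0,&\qquad QJ_1&=J_1(A-cI),\\
Q\bb&=-(c+1)\bb,&\qquad QJ_2&=J_2(B-cI)+\bb\,\be^{\top}.
\end{aligned}
\end{equation}

Given $a$, let $f=t_2F_a$. Then $f+\partial_2f\in V$, and $w=w(f+\partial_2f)$ is computable from $a$. Put $\mu=\rho+\eps J_1w$, with a rational $\eps>0$ small enough that $\mu$ is a distribution. By~\eqref{eq:Qrel},
\[
\mu_t=\rho+\eps e^{-ct}J_1e^{tA}w .
\]
Hence $\bb^{\top}\mu_t=0$, that is, $\Pr[X_t\in S_+]=1/2$ for all $t$. The indicator of $S_+$ is $(1+\beta)/2$, so the Markov property gives
\[
4\Pr[X_{t_1}\in S_+\text{ and }X_{t_1+t_2}\in S_+]-1=\bb^{\top}e^{t_2Q}\operatorname{diag}(\bb)\,\mu_{t_1}.
\]
With $v=e^{t_1A}w$, we have $\operatorname{diag}(\bb)\mu_{t_1}=\bb/(4n)+\eps e^{-ct_1}J_2v$. We claim that
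\[
e^{t_2Q}J_2v=e^{-ct_2}\bigl(J_2e^{t_2B}v+f(t_1,t_2)\,\bb\bigr).
\]
The two sides agree at $t_2=0$. By Lemma~\ref{lem:matrix}(1), $\partial_2f=\be^{\top}e^{t_2B}v-f$. Together with~\eqref{eq:Qrel}, this shows that differentiating the right side in $t_2$ has the same effect as multiplying it by $Q$, which proves the claim. It follows that
\[
\bb^{\top}e^{t_2Q}\operatorname{diag}(\bb)\,\mu_{t_1}=e^{-ct_2}\bigl(e^{-t_2}+4n\eps\,e^{-ct_1}\,t_2F_a(t_1,t_2)\bigr).
\]
If $a\notin\HH$, this is positive for all $t_1,t_2\geq0$. If $a\in\HH$, take $(t_1,t_2)=(z,z^2)$ from Proposition~\ref{prop:gap}(2). The bracket is then at most $e^{-z^2}-4n\eps z^2e^{-cz}$, which is negative for large $z$. \qed
\end{proof}

The two instants can also be traded for one instant and an arbitrarily small uncertainty in the rates. Call $x$ \emph{safe} for $\mu$ if $\mu^x_t(s_0)\leq1/2$ for all $t\in\R^+$.

\begin{theorem}\label{thm:small}
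There is a parametric CTMC $Q_0+xQ_1$ with a state $s_0$ such that, for every fixed $\delta>0$, it is undecidable, given $\mu$, whether all $x\in[0,\delta]$ are safe. This remains so under the promise that $x=0$ is safe.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:markov} with $L_0=B$, $L_1=A$ and $w=w_a$. Then
\[
\mu^x_t(s_0)=\tfrac12-\eps\,e^{-c(1+x)t}F_a(tx,t).
\]
By Proposition~\ref{prop:gap}, $x=0$ is always safe, and every $x$ is safe if $a\notin\HH$. If $a\in\HH$, then for arbitrarily large $z$ the value $x=1/z$ violates the bound at time $t=z^2$. \qed
\end{proof}

\section{Related Works}\label{sec:related}
The view of Markov chains as distribution transformers was developed for discrete time by Agrawal et al.~\cite{agrawal} and carried to CTMCs by Guan and Yu~\cite{guanyu}. Parameter synthesis for CTMCs was studied by Han et al.~\cite{han} for time-bounded reachability and by \v{C}e\v{s}ka et al.~\cite{ceska} for time-bounded CSL. Badings et al.~\cite{badings} treat uncertain rates by sampling. These methods are approximate or statistical, and we know of no earlier undecidability result for the exact time-bounded problems.

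Each of our undecidability theorems has an unbounded variable, and this appears to be necessary. When time and parameters both range over compact intervals, our questions can be expressed over the real field with restricted exponential, sine and cosine. Macintyre and Wilkie showed this theory to be decidable under Schanuel's conjecture; see the account in~\cite{chonev}, which notes that the trigonometric part is unpublished. We do not use this result.

The Continuous Skolem Problem was studied by Bell et al.~\cite{bell}. Chonev et al.~\cite{chonev} decided its bounded version under Schanuel's conjecture. They also showed that deciding the unbounded version would make the Diophantine approximation types of real algebraic numbers computable. From that argument we take the idea of detecting good approximations by weighting trigonometric functions with powers of time. In discrete time, a decision procedure for the Skolem Problem has recently been presented in a preprint~\cite{baccetti}.

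The work closest to Theorem~\ref{thm:skolem} is that of Ouaknine et al.~\cite{ouaknine} on semigroups generated by matrix exponentials. They proved that membership and hyperplane reachability are undecidable when the number of generators is part of the input and the generators need not commute. They also proved that membership is decidable for commuting generators. Theorem~\ref{thm:skolem} shows that hyperplane reachability is undecidable already for two fixed commuting generators. For discrete-time chains, van der Meyden and Patra~\cite{meyden} obtained undecidability for a logic with polynomial combinations of probability terms. Theorem~\ref{thm:corr} needs only one probability and two instants.

The penalty term $W$ in Proposition~\ref{prop:gap} follows Richardson~\cite{richardson}, whose method Wang~\cite{wang} applied to the existence of roots. Laczkovich~\cite{laczkovich} removed the constant $\pi$ and obtained undecidability in the ring generated by $t$, $\sin t^n$ and $\sin(t\sin t^n)$. Using units to produce simultaneous approximations to a basis of a number field is classical; see Peck~\cite{peck}. Byszewski and Konieczny~\cite{byszewski} recognize powers of Pisot units by expressions that involve rounding. What is new here is the use of the quotient $\xi/u^2$ to store an arbitrary integer tuple in two instants, and the confinement of these instants to a parabola.

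\section{Conclusion}
We have shown that exact time-bounded verification of CTMCs becomes undecidable once the rates depend on a single unbounded parameter. This holds for the simplest CLL formulas and for expected occupation times. With a second parameter, it holds for reachability of an absorbing state. The common cause is that PEFs in two variables, with rational data, can express Hilbert's tenth problem.

Our chains are fixed but very large, and we have not tried to make them small. It would be useful to know how many states are needed, and which structural conditions on the parametric transitions restore decidability. The encoding needs two instants whose ratio is free to vary, so it does not settle the Continuous Skolem Problem in one variable. Nor does it tell whether Schanuel's conjecture can be removed from the algorithm of~\cite{guanyu}.

\appendix
\section{Appendices: Proofs}\label{app}

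\subsection{Proof of Lemma~\ref{lem:encode}}
We need an inhomogeneous counterpart of Schmidt's theorem. It follows by a standard transference argument, which we include.

\begin{lemma}\label{lem:inhom}
Let $N\geq1$, and let $\omega_0,\ldots,\omega_N$ be positive algebraic numbers that are linearly independent over $\Q$. Let $\theta\in\R$ and $\delta>0$. For every $Z\geq1$ there is $v\in\Z^{N+1}$ with
\[
|v|_\infty=O(Z^{1+\delta}),\qquad\sum_jv_j\omega_j=\theta+O(Z^{-N+\delta}),
\]
where the implied constants do not depend on $Z$.
\end{lemma}

\begin{proof}
Put $L(v)=\sum_jv_j\omega_j$ and consider the norm
\[
\|v\|=\max\bigl(Z^N|L(v)|,\ |v_1|/Z,\ \ldots,\ |v_N|/Z\bigr)
\]
on $\R^{N+1}$. Its unit ball has volume $2^{N+1}/\omega_0$. Solving for $v_0$ shows that $|v|_\infty\leq C_1Z\|v\|$, with $C_1$ independent of $Z$. For a nonzero integer vector $v$, Theorem~\ref{thm:schmidt} gives
\[
Z^{-N}\|v\|\geq|L(v)|\geq c\,(C_1Z\|v\|)^{-N-\delta}.
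\]
Hence $\|v\|\geq c_1Z^{-\delta/(N+1+\delta)}\geq c_1Z^{-\delta/N}$, with $c_1>0$ independent of $Z$.

By Theorem~\ref{thm:mink} there are $N+1$ linearly independent integer vectors whose norms have product at most $\omega_0$. Applying the lower bound to all but one of them, we see that each has norm $O(Z^\delta)$. Express $v^*=(\theta/\omega_0,0,\ldots,0)$ as a real combination of these vectors, and round the coefficients to integers. The result is an integer vector $v$ with $\|v-v^*\|=O(Z^\delta)$. Both estimates follow. \qed
\end{proof}

We now prove Lemma~\ref{lem:encode}.

\begin{proof}
Put $\tau=2\pi/d$. We choose a unit, then the quotient, and then the instant.

\emph{The unit.} Every point of the hyperplane in Theorem~\ref{thm:unit} lies within a bounded distance of the unit lattice. Apply this to the point with coordinate $(d-1)\log T$ at $\gamma=1$ and $-\log T$ elsewhere. After a change of sign if necessary, we obtain a positive unit $u\in R$ with
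\[
u\asymp T^{d-1},\qquad|\gamma(u)|\asymp T^{-1}\quad(\gamma\neq1).
\]

\emph{The quotient.} Apply Lemma~\ref{lem:inhom} to the $d-r-1$ numbers $\sqrt D$ with $D\notin\{1,D_1,\ldots,D_r\}$, so that $N=d-r-2$. Take
\[
\theta=\tau-1-\sum_{i=1}^rb_i\sqrt{D_i},\qquad\delta=\tfrac18,\qquad Z=T^{4/3}.
\]
Then $Z^{1+\delta}=T^{3/2}$. Also $\frac43(N-\frac18)\geq d$, because $d\geq4r+9$. Let
\[
\eta=1+\sum_{i=1}^rb_i\sqrt{D_i}+\sum_{D\notin\{1,D_1,\ldots,D_r\}}v_D\sqrt D\ \in R,
\]
where $v$ is the vector given by the lemma. We have
\[
\eta=\tau+O(T^{-d}),\qquad\gamma(\eta)=O(T^{3/2})\quad(\gamma\in\Gamma).
\]
Put $\xi=\eta u^2\in R$. Then $\gamma(\xi)=O(T^{-1/2})$ for $\gamma\neq1$. Let $\bp,\bq$ be the integer vectors with $[\bp]=u$ and $[\bq]=\xi$. By~\eqref{eq:Y},
\[
\sum_DY_D(\bp,\bq)\sqrt D=\xi/u^2=\eta .
\]
Comparing coordinates gives the first assertion.

\emph{The instant.} For large $T$ we have $\eta>0$. Put $z=u\sqrt{\tau\eta}$. Then
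\begin{equation}\label{eq:z}
z=\tau u+O(uT^{-d})=\tau u+O(T^{-1}),\qquad z^2=\tau\xi .
\end{equation}
In particular $z\asymp T^{d-1}$. For any $\zeta=\sum_D\zeta_D\sqrt D\in R$, orthogonality of characters gives $\sum_\gamma\chi_D(\gamma)\gamma(\zeta)=d\,\zeta_D\sqrt D$. Multiplying by $\tau/\sqrt D$ and separating the term $\gamma=1$, we get
\[
\bigl|2\pi\zeta_D-\tau\zeta/\sqrt D\bigr|\leq2\pi\max_{\gamma\neq1}|\gamma(\zeta)| .
\]
For $\zeta=u$ and for $\zeta=\xi$, the right side is $O(T^{-1/2})$. Together with~\eqref{eq:z}, this is the second assertion. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Let $\delta=\theta-2\pi j\in[-\pi,\pi]$. Then $\Pi(\theta)-2\pi j=\delta-\mathrm{As}(\sin\delta)$. Near $0$ we have $\delta=\arcsin(\sin\delta)$, and $\arcsin$ is odd, so this difference is $O(|\delta|^{2m+1})$. Being continuous, it is $O(\delta^{2m})$ on all of $[-\pi,\pi]$. It remains to note that $1-\cos\theta=1-\cos\delta\geq2\delta^2/\pi^2$. \qed
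\end{proof}

\subsection{Proof of Lemma~\ref{lem:rational}}
\begin{proof}
Applying $\gamma\in\Gamma$ to the coefficients of the left side of~\eqref{eq:Y} has the same effect as substituting $(\gamma\bp,\gamma\bq)$ for $(\bp,\bq)$. Comparing the right sides gives
\[
Y_D(\gamma\bp,\gamma\bq)=\chi_D(\gamma)\,Y_D(\bp,\bq).
\]
So $Y_1$ and all $Y_D^2$ are invariant under these substitutions, and hence so is the coefficient of each power of $a$ in $G$.

Let $H\in\Z[\bp,\bq]$ be any invariant polynomial, and put
\[
\widetilde H(\bp,\bq)=H\bigl((p_D/\sqrt D)_D,\,(q_D/\sqrt D)_D\bigr).
\]
The coefficients of $\widetilde H$ lie in $K$ and are fixed by $\Gamma$, so they are rational. Now $H(\Phi)$ is the value of $\widetilde H$ at the functions
\[
\sqrt D\,\Pi(t_j/\sqrt D)=t_j-\sqrt D\,\mathrm{As}\bigl(\sin(t_j/\sqrt D)\bigr).
\]
The polynomial $\mathrm{As}$ is odd and has rational coefficients. So each of these functions is a rational polynomial in $t_j$ and $\sqrt D\sin(t_j/\sqrt D)$, and $H(\Phi)\in\EE$.

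Finally, $\Pi$ is odd, so replacing $t_1$ by $-t_1$ negates the first $d$ coordinates of $\Phi$. This leaves every $Y_D(\Phi)$ unchanged. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:matrix}}
\begin{proof}
Let $V$ be the $\Q$-span of all monomials of degree at most $N$ in the generators~\eqref{eq:gens}, where $N$ is large enough that $V$ contains the given set. A partial derivative of a generator is a rational constant or a rational multiple of a generator. So $V$ is closed under $\partial_1$ and $\partial_2$.

Each monomial has a rational value at the origin and is even or odd in $t_1$. Hence $V$ has a basis $f_1,\ldots,f_n$ in which $f_1=1$, all other $f_i$ vanish at the origin, and each $f_i$ is even or odd in $t_1$. Let $w(f)$ be the coordinate vector of $f$, and let $A,B$ be the matrices of $\partial_1,\partial_2$ in this basis. These matrices commute.

(1) The row vector $\mathbf f=(f_1,\ldots,f_n)$ satisfies $\partial_1\mathbf f=\mathbf fA$, $\partial_2\mathbf f=\mathbf fB$ and $\mathbf f(0,0)=\be^{\top}$. Therefore $\mathbf f=\be^{\top}e^{t_1A+t_2B}$, and $f=\mathbf f\,w(f)$.

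(2) Let $\Delta$ be the diagonal projection onto the coordinates of the odd basis functions, and define
\[
M_0=A\Delta,\qquad M_1=A(I-\Delta)+B .
\]
For $x>0$, let $\Theta=(I-\Delta)+x^{-1/2}\Delta$. The matrix $B$ preserves parity and $A$ reverses it. So
\[
\Theta^{-1}B\Theta=B,\qquad\Theta^{-1}A\Theta=x^{-1/2}A\Delta+x^{1/2}A(I-\Delta),
\]
and thus $M_0+xM_1=\Theta^{-1}(\sqrt xA+xB)\Theta$. Since $f_1$ and $f$ are even, $\be^{\top}\Theta^{-1}=\be^{\top}$ and $\Theta w(f)=w(f)$. By (1),
\[
\be^{\top}e^{t(M_0+xM_1)}w(f)=\be^{\top}e^{t\sqrt xA+txB}w(f)=f(t\sqrt x,tx).
\]
The case $x=0$ follows by continuity. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:markov}}
\begin{proof}
Let $\rho$ be the distribution with $\rho(s_0)=1/2$ and $\rho(s_i)=1/(2N)$ for $i\geq1$. Define an $(N+1)\times N$ matrix $J$ and an $N\times(N+1)$ matrix $J'$ by
\[
J=\begin{pmatrix}I\\-\one^{\top}\end{pmatrix},\qquad J'=\begin{pmatrix}I&0\end{pmatrix}(I-\rho\one^{\top}).
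\]
Then $\one^{\top}J=0$, $J'J=I$ and $J'\rho=0$. For $i=0,1$ put
\[
Q_i=JL_iJ'+c(\rho\one^{\top}-I).
\]
The columns of $Q_i$ sum to zero. As all entries of $\rho$ are positive, a large integer $c$ makes all off-diagonal entries of both matrices positive. Moreover $Q_i\rho=0$ and $Q_iJ=J(L_i-cI)$.

Given $w$, compute a rational $\eps>0$ for which $\mu=\rho-\eps Jw$ has nonnegative entries. These entries sum to $1$, and
\[
e^{t(Q_0+xQ_1)}\mu=\rho-\eps\,e^{-c(1+x)t}Je^{t(L_0+xL_1)}w .
\]
The row of $J$ indexed by $s_0$ is $\be^{\top}$, which gives the stated formula. \qed
\end{proof}

\end{document}
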